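# Which hyperedges to reveal in a censored hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the censored $m$-uniform hypergraph block model the revealed hyperedges are a random sample, and the number needed for exact recovery grows like $2^m/m$. We ask how many are needed when the observer chooses them, in $r$ rounds. For every $r\ge2$ and all parameters we find the sharp threshold and attain it in polynomial time. A second round removes the factor $2^m$, and three rounds are as good as any number. For one round we find the threshold exactly under symmetric noise. We also find it in the limit of a sparse network, provided $m$ is large or the two hyperedge probabilities have a ratio near one. In that limit an optimal pattern is far from uniform: it either pairs the nodes into twins that are revealed together, or routes almost every hyperedge through one node.

## 1. Introduction

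Networks with group interactions are naturally described by hypergraphs, and community detection asks for the hidden groups of their nodes. For block models, one line of work locates the information-theoretic threshold for exact recovery [2, 4, 19]. Another studies which efficient algorithms reach it [7, 10].

Often only a small part of the network is observed. Censored graphs were studied in [1, 7]. Ahn, Lee and Suh [4] found the threshold for hypergraphs under symmetric noise. Yuan, Zhao and Zhao [17] found it for general noise, and concluded that censored hypergraphs are harder than censored graphs. These thresholds assume that the revealed hyperedges are drawn at random. When values are missing because measurements are costly, however, somebody decides which ones to pay for. Does the difficulty then come from the hypergraph, or from the random choice?

The closest earlier results concern graphs. Hajek, Wu and Xu [11] treat random regular patterns under symmetric noise. Yun and Proutiere [18] find the optimal error exponent under fully adaptive sampling of pairs. For $m=2$, our one-round and fully adaptive constants agree with theirs. Other query models appear in [5, 14]. We know of no earlier sharp threshold for chosen hyperedges with $m\ge3$, or for two rounds with any $m$.

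In this paper we show that the factor $2^m$ is the price of having only one round. With two or more rounds, large hyperedges are cheaper than edges. The one-round problem is the most delicate, and it leads to an extremal problem about set systems.

### 1.1 The censored hypergraph block model with chosen hyperedges

Fix $m\ge2$ and $0<q<p<1$. The labels $\sigma_1,\dots,\sigma_n\in\{\pm1\}$ are independent and uniform. A hyperedge is an $m$-subset of $[n]$. It is *pure* if its nodes have the same label. Given $\sigma$, the statuses $A_e\in\{0,1\}$ are independent, with mean $p$ if $e$ is pure and mean $q$ otherwise.

**Definition 1.1.** An *$r$-round plan with budget $N$* reveals the statuses of at most $N$ hyperedges, in $r$ batches. Each batch may depend on earlier statuses and on independent randomness. The plan then outputs $\hat\sigma$. It achieves *exact recovery* if $\mathbb P(\hat\sigma=\pm\sigma)\to1$.

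Let $\kappa_r$ be the supremum of all $\kappa$ for which some $r$-round plan with budget $n\log n/\kappa$ achieves exact recovery. Thus $n\log n/\kappa_r$ is the threshold number of hyperedges. We write $\kappa_\infty$ when the number of rounds is unrestricted.

### 1.2 Summary of main result

For $s\in[0,1]$ and $a,b\ge0$, put
$$
\phi(s)=-\log\big(p^{1-s}q^s+(1-p)^{1-s}(1-q)^s\big),\qquad
\Phi(a,b)=\max_{s\in[0,1]}\{a\phi(s)+b\phi(1-s)\}.
$$
Let $B=\phi(1/2)$ be the Bhattacharyya distance and $C=\max\phi$ the Chernoff information. Then $B\le C\le2B$, and $B=C$ exactly when $p+q=1$. Let $D_1=D(p\|q)$ and $D_0=D(q\|p)$ be the Bernoulli Kullback–Leibler divergences. Define also
$$
T=\max_{0\le\theta\le1}\min\Big\{\tfrac12\Phi(1+\theta,1-\theta),\ 2(1-\theta)B\Big\},\qquad
M=\max\{(m-1)C,\ mT\},
$$
$$
\gamma=\frac CB-1,\qquad \beta=\frac{1-e^{-C}}C .
$$
Let $\nu=2$ if $m=2$, and $\nu=1$ otherwise.

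In [17] each hyperedge is revealed with probability $t\log n/n^{m-1}$, and the threshold is $t=I_m(p,q)$. In our units it is $\kappa_0=m!/I_m(p,q)$. Table 1 compares it with our results.

*Table 1. The threshold is $n\log n/\kappa$ hyperedges.*

| Choice of hyperedges | $\kappa$ |
|---|---|
| Random [17] | $2^{2-m}m(1-e^{-B})$ |
| One round, $m=2$ or $p+q=1$ | $2^{2-m}mB$ |
| One round, $m\ge3$, with $m$ large or $\gamma$ small | between $2^{2-m}\beta M$ and $2^{2-m}M$ |
| Two rounds | $m\max\{C,\ 2^{1-m}(D_0+D_1)\}$ |
| Three or more rounds | $\max\{mD_1,\ \nu D_0\}$ |

*Table 2. The threshold divided by $n\log n$, for $p=0.8$ and $q=0.2$.*

| $m$ | Random | One round | Two rounds | Three rounds |
|---|---|---|---|---|
| 2 | 2.50 | 2.24 | 0.60 | 0.60 |
| 3 | 3.33 | 2.99 | 0.80 | 0.40 |
| 6 | 13.33 | 11.95 | 0.75 | 0.20 |

We write $x_+=\max(x,0)$, and "whp" for "with probability $1-o(1)$".

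## 2. Main Results

We first give the impossibility bounds, then an algorithm that matches them for $r\ge2$, and finally the results for one round.

### 2.1 Sharp thresholds for exact recovery

**Theorem 2.1.** *For all $m\ge2$ and $0<q<p<1$:*

*(a) $\kappa_\infty\le\max\{mD_1,\nu D_0\}$;*

*(b) $\kappa_2\le m\max\{C,2^{1-m}(D_0+D_1)\}$;*

*(c) $\kappa_1\le2^{2-m}mC$, and $\kappa_1\le2B$ when $m=2$.*

**Theorem 2.2.** *Equality holds in (a) and (b), and $\kappa_3=\kappa_\infty$. Every $\kappa$ below these thresholds is achieved in polynomial time.*

Thus $\kappa_1$ decays exponentially in $m$, while $\kappa_2$ grows linearly. For $m\ge4$ we always have $\kappa_0<\kappa_1<\kappa_2<\kappa_3$. For graphs with symmetric noise, two rounds are already optimal.

### 2.2 Efficient algorithm for exact recovery

All our plans begin with a *pilot*. It reveals each hyperedge with probability $n^{1-m}\log\log n$ and applies the spectral algorithm of [3] to the hyperedges with status 1. We use the following guarantee from [3]: for fixed $m,p,q$ and communities of comparable sizes, this algorithm mislabels $o(n)$ nodes whp, up to a global sign, whenever the expected degrees tend to infinity. Call the estimated communities $\tilde I_+$ and $\tilde I_-$. The pilot costs $o(n\log n)$ hyperedges.

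The remaining hyperedges come in independent random *layers*.

- A *uniform layer* partitions $[n]$ at random into hyperedges, leaving fewer than $m$ nodes over.
- A *within layer* does this separately in $\tilde I_+$ and in $\tilde I_-$.
- A *cross layer* joins each node to $m-1$ random nodes of the other estimated community. For $m=2$ it is instead a random maximum matching between $\tilde I_+$ and $\tilde I_-$.

A hyperedge is *assigned* to each of its nodes. The exception is a cross layer with $m\ge3$, where it is assigned only to the node it was formed for.

Give $e$ the value $\log\frac pq$ if $A_e=1$, and $\log\frac{1-p}{1-q}$ if $A_e=0$. The *score* $\Lambda_i$ adds the values of the hyperedges assigned to $i$ whose other nodes all lie in $\tilde I_+$, and subtracts those whose other nodes all lie in $\tilde I_-$. Hyperedges revealed earlier are skipped.

> **Algorithm 1** (parameter $\delta>0$).
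>
> **Step 1: pilot.** Compute $\tilde I_+$ and $\tilde I_-$.
>
> **Step 2: screening.** Reveal $\lceil(1+2\delta)\log n/\mu\rceil$ layers of one type. Here $\mu=2^{1-m}(D_0+D_1)$ for uniform layers, $\mu=D_1$ for within layers, and $\mu=D_0$ for cross layers. If $|\Lambda_i|\ge(1+\delta)\log n$, set $\hat\sigma_i=\operatorname{sgn}\Lambda_i$.
>
> **Step 3: repair.** Draw $\lceil(1+\delta)\log n/C\rceil$ new within layers. Reveal only their hyperedges that contain an undecided node. Label each undecided node by the sign of its score in these layers.

This takes three rounds in general. It takes two if Step 2 is omitted. It also takes two if Step 2 uses uniform layers, since these can be revealed together with the pilot.

Refining a rough estimate node by node is standard [2, 17]. Confirming a guess and retesting doubtful cases goes back to Chernoff [6] and Forney [8], and is used in noisy group testing [13, 15].

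### 2.3 Optimal patterns in one round

We use three patterns. Each is revealed together with the pilot.

**Cliques.** A layer partitions $[n]$ at random into blocks of a large odd size $k$, and reveals every $m$-subset of every block. Each node is labelled by the sign of its score.

**Hub** ($m\ge3$). Choose one random node, the hub, which keeps its pilot label. A layer partitions the other nodes at random into blocks of size $m-1$ and adds the hub to each block. Each other node is labelled by the sign of its score.

**Twins** ($m\ge3$). Set aside fewer than $2m$ random nodes, which keep their pilot labels. Pair the rest at random into twins, and split the pairs into $m$ equal classes. For even $m$, a twin layer groups the pairs at random into hyperedges. For odd $m$, one class, taken in rotation, is broken into single nodes, and each hyperedge consists of one single node and $(m-1)/2$ random pairs. Mix twin layers with uniform layers so that twins are together in a fraction $\theta_*+o(1)$ of the layers, where $\theta_*\le1/2$ attains the maximum defining $T$. Each pair receives the most likely of its four labellings, with pilot labels used for all other nodes.

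**Theorem 2.3.** *For all $m\ge2$, $\kappa_1\ge2^{2-m}mB$. For $m\ge3$, also $\kappa_1\ge2^{2-m}\beta M$. Both bounds are achieved in polynomial time.*

With Theorem 2.1(c), this determines $\kappa_1$ when $m=2$ or $p+q=1$.

Hubs and twins help because a node is compared mostly with one community, although the observer does not know which. This moves the error exponent from $B$ towards $C$. A hub pays by using one place in every hyperedge. Twins use no extra place, but must also be seen apart, since otherwise two opposite labels could be exchanged. The next theorem shows that no pattern beats the larger of the resulting quantities $(m-1)C$ and $mT$.

**Theorem 2.4.** *There is an absolute constant $\varepsilon_0>0$ such that, if $m\ge3$ and $\min\{\gamma,1/(m-1)\}\le\varepsilon_0$, then $\kappa_1\le2^{2-m}M$.*

Consider a sparse network: $p=\lambda p_0$ and $q=\lambda q_0$, with $\lambda\to0$ after $n\to\infty$. Then $\phi(s)/\lambda\to(1-s)p_0+sq_0-p_0^{1-s}q_0^s$, so $\beta\to1$ and $\gamma$ has a positive limit. This limit tends to $0$ as $p_0/q_0\to1$, and to $1$ as $p_0/q_0\to\infty$. Hence
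$$
\kappa_1\sim2^{2-m}\max\{(m-1)C,\ mT\}
$$
for all ratios $p_0/q_0$ once $m$ exceeds an absolute constant, and for all $m\ge3$ when the ratio is near one. Twins give the larger term when $\gamma\le1/(m-1)$, and the hub does when $\gamma\ge2/(m-2)$. The saving over random censoring can approach a factor of two.

We do not determine $\kappa_1$ exactly for fixed $p+q\ne1$ and $m\ge3$. The factor $\beta$ remains there. Outside the range of Theorem 2.4, our upper bound is Theorem 2.1(c), which exceeds $2^{2-m}M$ by a factor of at most $m/(m-1)$.

## 3. Proof of Theorem 2.1

By averaging over its randomness, we may take the plan to be deterministic. For a set $R$ of one or two nodes, let $\sigma^R$ be $\sigma$ with the labels in $R$ flipped. Let $L_R$ be the log-likelihood ratio of $\sigma$ against $\sigma^R$. Write $L_R=L'_R+L''_R$, where $L''_R$ comes from the last round.

Let $a_R$ count the last-round hyperedges that are pure under $\sigma$ but not under $\sigma^R$. Let $b_R$ count those that are pure under $\sigma^R$ but not under $\sigma$. Put
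$$
E_R=(L'_R)_++\Phi(a_R,b_R).
$$

**Lemma 3.1.** *Suppose the plan achieves exact recovery.*

*(i) $\sum_Re^{-L_R}\to0$ in probability.*

*(ii) For each $\delta>0$, the largest number of disjoint sets $R$ with $E_R\le(1-\delta)\log n$ has expectation $o(n)$. In particular, $\mathbb E\sum_iE_{\{i\}}\ge(1-o(1))n\log n$.*

*Proof.* The success probability is the expected posterior mass of $\{\pm\hat\sigma\}$. So this mass tends to one in probability, and so does the mass of $\{\pm\sigma\}$. The latter is at most $1/(1+\sum_Re^{-L_R})$. This proves (i).

For (ii), condition on $\sigma$ and on all rounds but the last. Suppose there are at least $cn$ disjoint sets as described, with $c>0$ fixed. For each of them $a_R+b_R\le\log n/B$. Put
$$
X_R=e^{-(L'_R)_+}\min(1,e^{-L''_R})\le\min(1,e^{-L_R}).
$$
As in [16], tilt the law of the statuses by $e^{-sL''_R}$, where $s$ attains $\Phi(a_R,b_R)$. Under the tilted law $\mathbb E_s$, the variable $L''_R$ has mean zero and variance $O(\log n)$. By Jensen's inequality,
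$$
\mathbb EX_R\ge e^{-E_R}\,\mathbb E_se^{-|L''_R|}\ge n^{-1+\delta-o(1)}.
$$
A hyperedge meets at most $m$ of the sets, so each $X_R$ is independent of all but $O(\log n)$ others. The variance of $\sum X_R$ is therefore $O(\log n)$ times its mean, and the mean is at least $n^{\delta-o(1)}$. Hence $\sum X_R\to\infty$ in conditional probability. By (i), such a family of sets exists only with probability $o(1)$. ∎

Let $N=n\log n/\kappa$, and write $L_i$ for $L_{\{i\}}$, and so on.

**(a)** By (i) and Jensen's inequality, $\sum_iL_i\ge n\log n$ whp. Condition on $\sigma$ and reveal the hyperedges one at a time. Each changes $\sum_iL_i$ by a bounded amount. The conditional mean of the change is $mD_1$ for a pure hyperedge, $\nu D_0$ for a hyperedge split as $(m-1,1)$, and zero otherwise. By Azuma's inequality, $\sum_iL_i\le(\max\{mD_1,\nu D_0\}+o(1))N$ whp. This proves (a).

**(b)** Let the first round have $N_1$ hyperedges, of which $k_i$ contain $i$. Given $\sigma$, the variable $L'_i$ has nonnegative mean and variance $O(k_i)$. Its unconditional mean is $2^{1-m}(D_0+D_1)k_i$. Also $\Phi(a_i,b_i)\le C(a_i+b_i)$, and $\sum_i(a_i+b_i)\le m(N-N_1)$. Therefore
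$$
\mathbb E\sum_iE_i\le m2^{1-m}(D_0+D_1)N_1+mC(N-N_1)+O(\sqrt{nN}).
$$
Now (ii) gives (b).

**(c)** With one round, $L'_i=0$ and $\mathbb E\sum_i(a_i+b_i)=2^{2-m}mN$. So (ii) gives the first bound. By sublinearity, $\Phi(a,b)\le B(a+b)+(C-B)|a-b|$. For $m=2$, the difference $a_i-b_i$ is a sum of independent signs, so $\mathbb E\sum_i|a_i-b_i|=O(\sqrt{nN})$. This gives the second bound. ∎

## 4. Proof of Theorem 2.2

Condition on $\sigma$ and the pilot. After a global sign change, whp the set $Z$ of pilot errors has size $o(n)$, the communities have sizes $n/2+o(n)$, and all pilot degrees are at most $\log n$. A plan that is about to exceed its budget stops; this will have probability $o(1)$.

The following argument covers the layers of both Sections 2.2 and 2.3. A *unit* is a node other than the hub or, in the twin pattern, a pair of twins. Its *companions* in a layer are the other nodes, except the hub, in the hyperedges assigned to it. The hub and the nodes set aside avoid $Z$ whp. Call a layer *clean* for a unit if:

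- no node of the unit is left over, and its twins are not put together by chance;
- no companion lies in $Z$;
- no companion has shared an earlier hyperedge with a node of the unit.

There are $O(\log n)$ layers, and whp all degrees except the hub's stay below $\log^2n$. In each layer a unit has boundedly many companions, and a given node is one of them with probability $O(1/n)$. So, given the earlier layers, a layer is unclean with probability $o(1)$. A binomial variable with $O(\log n)$ trials and success probability $o(1)$ exceeds any fixed multiple of $\log n$ with probability $n^{-\omega(1)}$. Hence whp every unit has only $o(\log n)$ unclean layers.

In a clean layer the assigned hyperedges are new, and the pilot labels used with them are correct. Compare the true labelling of a unit with an alternative. The computed log-likelihood difference $\hat L$ is within $o(\log n)$ of the true log-likelihood ratio on the clean hyperedges. Let $a$ and $b$ count the assigned hyperedges that are pure only under the truth and only under the alternative. Given the layers, Chernoff's bound yields
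$$
\mathbb P(\hat L\le x)\le\exp\{sx-a\phi(s)-b\phi(1-s)+o(\log n)\},\qquad0\le s\le1.\tag{1}
$$
For a single node, $\hat L=\sigma_i\Lambda_i$.

In Step 2, take $s=1$ in (1). A given node receives a wrong label with probability at most $n^{-1-\delta+o(1)}$, so whp none does. For $i\notin Z$, each layer contributes $\mu+o(1)$ to $\sigma_i\Lambda_i$ in mean. By Chebyshev's inequality, $i$ is decided with probability $1-o(1)$. Thus whp only $o(n)$ nodes remain, and Step 3 costs $o(n\log n)$.

In Step 3, with $\ell$ layers, $(a,b)$ is within $o(\log n)$ of $(\ell,0)$ if $i\notin Z$, and of $(0,\ell)$ if $i\in Z$. In either case, (1) bounds the error probability by $e^{-C\ell+o(\log n)}\le n^{-1-\delta+o(1)}$. So recovery is exact.

A uniform or within layer has at most $n/m$ hyperedges, and a cross layer has at most $n/\nu$. As $\delta\to0$, the two-round versions give $\kappa=mC$ and $\kappa=m2^{1-m}(D_0+D_1)$. The three-round versions give $mD_1$ and $\nu D_0$. ∎

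## 5. Proof of Theorem 2.3

Use $\ell=\Theta(\log n)$ layers, and apply (1) with $x=0$.

**Cliques.** Whatever the labels, a clean layer contributes at least $2\binom{(k-1)/2}{m-1}$ to $a+b$, by convexity. A layer costs at most $\frac nm\binom{k-1}{m-1}$ hyperedges. Take $s=1/2$. A union bound over the nodes gives exact recovery whenever
$$
\kappa<mB\cdot2\binom{(k-1)/2}{m-1}\Big/\binom{k-1}{m-1}.
$$
As $k\to\infty$, the right side tends to $2^{2-m}mB$.

For the other two patterns we average (1) over the independent layers. In the twin pattern, whp each class has asymptotically equal numbers of pairs with each of the four labellings. So in both patterns the labels of a unit's companions in a layer are within $o(1)$, in total variation, of independent fair signs. Since $1-e^{-z}\ge\beta z$ on $[0,C]$, an alternative is preferred with probability at most
$$
\exp\{-\beta\,\Phi(\mathbb Ea,\mathbb Eb)+o(\log n)\}.
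$$
Below we omit $o(\log n)$ terms.

**Hub.** One of $\mathbb Ea,\mathbb Eb$ is $2^{2-m}\ell$ and the other is zero. The exponent is $2^{2-m}\beta C\ell$ and the cost is $n\ell/(m-1)$. Hence $\kappa_1\ge2^{2-m}\beta(m-1)C$.

**Twins.** If one twin is flipped, the two means are $2^{1-m}\ell(1\pm\theta_*)$. If both are flipped, each mean is at least $2^{2-m}\ell(1-\theta_*)$. So every alternative has exponent at least $2^{2-m}\beta T\ell$. The cost is $n\ell/m$, and hence $\kappa_1\ge2^{2-m}\beta mT$. ∎

## 6. Proof of Theorem 2.4

We show that a node of unusually small degree shares many of its hyperedges with one partner, and that the partner has enough degree to make up the deficit.

If $\gamma=0$, the claim is Theorem 2.1(c). Assume $\gamma>0$, and let $\varepsilon=\min\{\gamma,1/(m-1)\}$ be sufficiently small. The letter $K$ denotes absolute constants, which may change from line to line. Define
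$$
G(\theta)=\frac{\Phi(1+\theta,1-\theta)}{2B}-1,\qquad0\le\theta\le1 .
$$
This function is convex and nondecreasing, with $G(0)=0$ and $G(1)=\gamma\le1$. With $g=G(\theta_*)$, we have $T=(1+g)B$ and $\theta_*=(1-g)/2$.

**Lemma 6.1.** *$G(\theta)\ge\theta^2\gamma$. In partic, $g\ge\gamma/5$ when $\gamma$ is small.*

*Proof.* Let $\Psi(z)=\log(1+e^z)$, and let $z_0$ be the midpoint of the logits of $p$ and $q$. Exchanging the two statuses if necessary, assume $z_0\le0$. Put $\pi=\Psi'(z_0)$, and let $\pi+\Delta$ be the average of $\Psi'$ between the two logits. If $z_0+u=(1-s)\operatorname{logit}p+s\operatorname{logit}q$, then
$$
\phi(s)=B+\Delta u-k(u),\qquad k(u)=\Psi(z_0+u)-\Psi(z_0)-\pi u .
$$
The function $\Psi''$ is even and decreasing in $|z|$. Hence $k(-u)\le k(u)$ for $u\ge0$, and $\pi\le\pi+\Delta\le1/2$. Choosing $u\ge0$ with $k'(u)=\theta\Delta$ gives
$$
BG(\theta)\ge\theta\Delta u-k(u)=D(\pi+\theta\Delta\,\|\,\pi)
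=\theta^2\Delta^2\int_0^1\frac{(1-v)\,dv}{(\pi+v\theta\Delta)(1-\pi-v\theta\Delta)},
$$
with equality at $\theta=1$. The integral is nonincreasing in $\theta$. ∎

Next consider a finite set $U$ with weights $w_H\ge0$ on its subsets. For $\tau\in\{\pm1\}^U$, put
$$
a(\tau)=\sum_Hw_H\prod_{j\in H}(1+\tau_j),\qquad b(\tau)=a(-\tau),\qquad S=\frac{a+b}2,\qquad V=\frac{a-b}2 .
$$
Unless stated otherwise, $\tau$ is uniform and $\|\cdot\|$ is the $L^1$ norm. Let
$$
d=\sum_Hw_H=\mathbb ES,\qquad y_j=\sum_{H\ni j}w_H,\qquad\eta=\|S-d\| .
$$
If $S\ge d-h$ everywhere, then
$$
\eta\le2h,\qquad\sum_{H\ni j,k}w_H=\mathbb E[(S-d+h)\tau_j\tau_k]\le h\quad(j\ne k).\tag{2}
$$

Fix $v\in U$, and write $c=\tau_v$, $y=y_v$ and $x=d-y$. Let $a_0,b_0,S_0,V_0$ be the contributions of the sets that avoid $v$. Then
$$
S=S_0+Y_c,\qquad V=V_0+cY_c,\qquad Y_\pm=\sum_{H\ni v}w_H\prod_{j\in H\setminus\{v\}}(1\pm\tau_j).
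$$
Let $\mathbb E^*$ denote the law in which the other coordinates are uniform and $c=-\operatorname{sgn}V_0$, with a fair coin at ties. Its density is at most 2.

**Lemma 6.2.** *We have $\|Y_\pm-y\|\le2\eta$ and $\mathbb E^*S\le d$. If $y\ge0.43d$, then under $\mathbb E^*$,*
$$
|V|\le y-\tfrac12|V_0|+\mathcal E,\qquad\text{where }\mathcal E\ge0\text{ and }\mathbb E^*\mathcal E\le9\eta .
$$

*Proof.* We use Harris's inequality [12]: increasing functions of independent variables are nonnegatively correlated. The function $f=\operatorname{sgn}(Y_+-y)$ is increasing and $Y_-$ is decreasing. Hence
$$
\|Y_+-y\|\le\mathbb E[(Y_+-Y_-)f]\le\|Y_+-Y_-\|\le2\eta ,
$$
because $Y_+-Y_-$ is the change in $S$ when $c$ is flipped. The bound for $Y_-$ follows by symmetry, and then $\|S_0-x\|\le3\eta$.

Under $\mathbb E^*$, the conditional probability that $c=+1$ is decreasing and has mean $1/2$. Harris's inequality gives $\mathbb E^*Y_c\le y$, so $\mathbb E^*S\le d$.

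Finally, $|V|=\big|Y_c-|V_0|\big|$, while $|V_0|\le S_0$ and $x\le4y/3$. So we may take $\mathcal E=|Y_c-y|+\frac32|S_0-x|$. ∎

The next lemma is a stability statement in the spirit of [9]. Its constants do not depend on the sizes of the sets.

**Lemma 6.3.** *For every $\rho>0$ there is $h>0$ with the following property. If $d=1$ and $S\ge1-h$ everywhere, then some law on $\{\pm1\}^U$ satisfies*
$$
\mathbb ES\le1,\qquad\mathbb E\big(|V|-S\max_jy_j\big)_+\le\rho .
$$

*Proof.* Let $H,H',H''$ be independent sets with law $(w_H)$. Then $a$ is the density of a uniform vector whose coordinates in $H$ have been overwritten by $+1$.

*Intersections.* Split $U$ into $U_1$ and $U_2$. Let $a_l,b_l$ be the conditional expectations of $a,b$ given $\tau_{U_l}$, and put $f_l=(a_l-b_l)/(a_l+b_l)$. This function is odd, increasing and bounded by 1 in absolute value, and $f_l\ge1-b_l/(1-h)$. Let
$$
\pi_l(H)=\mathbb P(H'\cap H\cap U_l\ne\emptyset\mid H),\qquad u_l(H)=\mathbb E[f_l\mid\tau_H\equiv1].
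$$
Since $\mathbb E[b_l\mid\tau_H\equiv1]=1-\pi_l(H)$, we have $u_l\ge\max(0,\pi_l-2h)$. The product $f_1f_2$ is even and has mean zero, so
$$
\mathbb E[u_1(H)u_2(H)]=\mathbb E[af_1f_2]=\mathbb E[(S-1+h)f_1f_2]\le h .
$$
Thus $\mathbb E[\pi_1\pi_2]\le9h$. Averaging over a uniformly random split gives
$$
\mathbb P(\text{there are distinct }j\in H\cap H'\text{ and }k\in H\cap H'')\le36h.\tag{3}
$$

*Popular elements.* Fix $\delta>0$ and let $J=\{j:y_j\ge\delta\}$. By (2) and Bonferroni's inequality, $|J|\le2/\delta$ when $h$ is small, and $\mathbb P(|H\cap J|\ge2)=O_\delta(h)$. Let $\bar H=H$ if $H$ avoids $J$, and $\bar H=\emptyset$ otherwise. Define $\bar a,\bar S,\bar V$ from the law of $\bar H$. Applying Lemma 6.2 to each $j\in J$ gives
$$
\Big\|a-\bar a-\sum_{j\in J}y_j\tau_j\Big\|=O_\delta(h).\tag{4}
$$
Taking even parts, $\|\bar S-1\|=O_\delta(h)$.

Let $\pi$ be the probability that two independent copies of $\bar H$ intersect. Suppose $\bar H'$ and $\bar H''$ both meet $\bar H$, and the event in (3) fails. Then both intersections are the same single element outside $J$, which has probability at most $\delta$. By Cauchy–Schwarz, $\pi^2\le36h+\delta$.

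*The other elements.* Start from a uniform vector, and overwrite $k$ independent copies of $\bar H$ in turn, each with its own fair sign. One overwriting moves the uniform law by $\|\bar S-1\|$. So the final density is within $kO_\delta(h)$ of $1$. If the last sign is forced to be $+1$, the final density is within $kO_\delta(h)$ of $\bar a$.

The $k$ sets are disjoint with probability at least $1-k^2\pi$. Given that event, the law of the result depends on the signs only through the number of plus signs. In the two experiments this number is $\mathrm{Bin}(k,\frac12)$ and $1+\mathrm{Bin}(k-1,\frac12)$. These laws are at distance $O(k^{-1/2})$. Therefore
$$
\|\bar V\|\le\|\bar a-1\|\le K(k^{-1/2}+k^2\pi)+kO_\delta(h).
$$

*The law.* Sort $J$ by decreasing $y_j$ and pair consecutive elements, leaving the last one alone if $|J|$ is odd. Give each pair opposite signs in an independent random order. Let all other coordinates be uniform. Every product $\prod_{j\in H}(1\pm\tau_j)$ then has mean 0 or 1, so $\mathbb ES\le1$. By telescoping, $|\sum_Jy_j\tau_j|\le\max_jy_j$.

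This law has density at most $2^{|J|}$, and $\bar V$ does not depend on $\tau_J$. By (4), the expectation in the lemma is at most $\|\bar V\|+O_\delta(h)$. Choose $k$ large, then $\delta$ small, then $h$ small. ∎

**Proof of Theorem 2.4.** Suppose a deterministic pattern with at most $n\log n/\kappa$ hyperedges achieves exact recovery. Fix $\delta\in(0,1)$, and give each revealed hyperedge the weight
$$
w=(1+\delta)2^{2-m}B/\log n .
$$
Let $d_i$ be the total weight of the hyperedges containing $i$, and $y_{ij}$ that of the hyperedges containing both $i$ and $j$. Put
$$
d_{\min}=\frac1{1+\gamma},\qquad d_*=\frac1{1+g},\qquad d_0=\frac{mB}M=\min\Big\{d_*,\ \frac m{m-1}d_{\min}\Big\}.
$$
Then $\frac12\le d_{\min}\le d_0\le(1+\varepsilon)d_{\min}$. We show that the average of the $d_i$ is essentially at least $d_0$.

**Step 1: local constraints.** Fix a large $\Gamma$ and then a small $\xi>0$. Call $i$ *large* if $d_i>\Gamma$, and *small* otherwise. Call $i,j$ *close* if $y_{ij}\ge\xi$. A small node is close to at most $m\Gamma/\xi$ nodes.

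Let $R$ be a small node or a close pair of small nodes. Call $U\subseteq[n]\setminus R$ *admissible* if $|U|\le2m\Gamma/\xi$ and $U\cup R$ contains every node close to a node of $R$.

For $R=\{i\}$, the sets $e\cap U$ with $e\ni i$, each of weight $w$, define $a,b,S,V$ as above. For $R=\{i,v\}$, give $i$ and $v$ opposite labels, so that hyperedges containing both are impure before and after the flip. In this case put $a=a_0^i+b_0^v$ and $b=b_0^i+a_0^v$, where the subscript 0 means that hyperedges containing both nodes are omitted. In either case, $a(\tau)$ and $b(\tau)$ are $2^{m-1}w$ times the conditional means of $a_R$ and $b_R$ given $\sigma_U=\tau$ and $\sigma_R$, in some order.

Call $R$ *good* if, for every admissible $U$ and every $\tau$,
$$
1\le\frac{\Phi(a,b)}{2B}=S\big(1+G(|V|/S)\big).\tag{5}
$$
The right side is at most $S+\gamma|V|$. In particular, $S\ge d_{\min}$ for a good set.

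Suppose (5) fails at $\tau$. By the Efron–Stein inequality, the conditional variances of $a_R$ and $b_R$ are at most $4m\Gamma\xi/w^2$. If $\xi$ is small enough, then $E_R\le(1-\delta/3)\log n$ with conditional probability at least $1/2$. The conditioning fixes boundedly many labels, so this event has probability bounded below.

Each node lies in boundedly many sets $R$, so any family of them contains a disjoint subfamily of proportional size. By Lemma 3.1(ii), only $o(n)$ sets $R$ are not good. Call a small node $i$ *regular* if every $R$ containing $i$, or containing a node close to $i$, is good. All but $o(n)$ small nodes are regular.

**Step 2: partners.** Call a regular node $i$ *deficient* if $d=d_i<d_0$. For such a node, $h:=d-d_{\min}\in[0,\varepsilon]$, and (2) applies. We claim that some node $v$ has $y_{iv}\ge0.45d$.

Suppose not. By convexity, $G(\theta)\le G(0.45)+2\gamma(\theta-0.45)_+$. Apply Lemma 6.3 to $a/d$ with $\rho=1/200$, and average (5) over the resulting law. This gives
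$$
1\le d\big(1+G(0.45)+\gamma/100\big).
$$
If $\gamma\le\sqrt\varepsilon$, then $G(0.45)\le0.45g/\theta_*\le0.91g$ and $\gamma/100\le g/20$. The right side is then below $d(1+g)<1$. If $\gamma>\sqrt\varepsilon$, the right side is at most $(1+\varepsilon)(1+0.46\gamma)/(1+\gamma)<1$. This proves the claim.

Choose one such $v$ as the *partner* of $i$, and write $y=y_{iv}$ and $x=d-y$. Averaging (5) under $\mathbb E^*$ and using Lemma 6.2 gives
$$
1\le d+\gamma y+K\gamma h,\qquad\text{and hence}\qquad\gamma x\le(1+K\gamma)h.\tag{6}
$$

**Step 3: large partners.** Every deficient node satisfies
$$
d+\frac y{m-1}\ge d_0.\tag{7}
$$
Indeed, the left side equals $\frac m{m-1}d_{\min}+\frac{mh-x}{m-1}$. By (6), this proves (7) if $m\gamma\ge1+K\gamma$.

Otherwise $\gamma=O(\varepsilon)$ and $1/(m-1)\ge\gamma-K\gamma^2$. Since $h\le\gamma$, the first part of (6) bounds the left side of (7) below by $1-K\gamma^2$. This is at least $d_*$ by Lemma 6.1.

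**Step 4: small partners.** Let $v$ be small, and let $\mathcal L\ne\emptyset$ be the set of deficient nodes whose partner is $v$. We claim that
$$
d_v-d_0\ge\sum_{i\in\mathcal L}(d_0-d_i).\tag{8}
$$
Suppose this fails.

For $i\in\mathcal L$, let $W$ be the set of nodes close to $i$ or to $v$. It contains $\mathcal L\cup\{v\}$. We use (5) for $R=\{i\}$, $\{v\}$ and $\{i,v\}$, always with $U=W\setminus R$.

First take $R=\{i\}$. Set $\tau_v=1$, give the nodes of $\mathcal L\setminus\{i\}$ independent signs of mean $-\mu$, where $\mu=\sqrt\varepsilon/m$, and leave the rest uniform. Let $k_e=|e\cap\mathcal L|-1$ for $e\ni i$. If $v\in e$, then $e$ contributes $w(1-\mu)^{k_e}\le w(1-\mu k_e/2)$ to the mean of $S$. Otherwise it contributes at most $w\cosh(\mu k_e)\le w(1+\varepsilon)$. Since $S\ge d_i-\varepsilon$,
$$
w\sum_{e\ni i,v}k_e\le4m\sqrt\varepsilon\le6/\sqrt\varepsilon .
$$
Each $y_{iv}$ is at least $0.22$. Summing over $i$ and applying Cauchy–Schwarz,
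$$
(0.22|\mathcal L|)^2\le\Big(w\sum_{e\ni v}|e\cap\mathcal L|\Big)^2\le d_v\,w\sum_{e\ni v}|e\cap\mathcal L|^2\le\frac{7d_v|\mathcal L|}{\sqrt\varepsilon}.
$$
The right side of (8) is thus at most $\varepsilon|\mathcal L|\le K\sqrt\varepsilon\,d_v$. Since (8) fails, $d_v\le d_0+K\sqrt\varepsilon$.

By (2), the hyperedges containing $v$ and two given nodes of $\mathcal L$ weigh at most $\varepsilon$. Three nodes in $\mathcal L$ would therefore force $d_v\ge1.35d_{\min}-3\varepsilon$, which is impossible. Hence $|\mathcal L|\le2$, and the failure of (8) gives $d_v<d_0+2\varepsilon$.

Fix $i\in\mathcal L$ and put $y=y_{iv}$. For $j\in\{i,v\}$, let $x_j=d_j-y$ and $\omega_j=\|V_0^j\|$. Averaging (5) for $R=\{i,v\}$ gives
$$
x_i+x_v\ge d_{\min},\qquad x_i+x_v+\gamma(\omega_i+\omega_v)\ge1.\tag{9}
$$
As $x_v\le x_i+3\varepsilon$, we get $x_i\ge1/5$. Then (6) shows that $\gamma\le K\varepsilon$, so $\gamma$ is small. Also $y\ge0.43d_v$. Thus Lemma 6.2 applies to each of $i$ and $v$, with the other as the distinguished coordinate.

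Put $y_*=\theta_*d_*$, $u=(y-y_*)_+$ and $z_j=d_j-d_*$. We next prove that
$$
z_j\ge\gamma\Big(\frac{\omega_j}{14}-6u\Big),\qquad j\in\{i,v\}.\tag{10}
$$
Drop the index $j$. Let $\psi(t)=2t$ for $t\ge0$, and $\psi(t)=t/3$ for $t<0$. Convexity and Lemma 6.1 give $G(\theta)\le g+\gamma\psi(\theta-\theta_*)$. So (5) implies, pointwise,
$$
0\le(1+g)(S-d_*)+\gamma\,\psi\big(|V|-y_*+|S-d_*|\big).\tag{11}
$$
Since $|V|\le y+|V_0|+|Y_c-y|$, this yields
$$
(d_*-S)_+\le2\gamma\big(u+|V_0|+|Y_c-y|+|S-d_*|\big).
$$
Take uniform expectations, and use $\eta=2\mathbb E(d-S)_+$ and Lemma 6.2. As $\gamma$ is small, we obtain $\eta\le K(|z|+\gamma u+\gamma\omega)$.

Next average (11) under $\mathbb E^*$. By Lemma 6.2,
$$
0\le(1+g)z+\gamma\big(2u+2|z|+K\eta-\omega/6\big).
$$
Together these bounds give $(1+g)z+K\gamma|z|\ge\gamma(\omega/7-3u)$. The left side is at most $2z$ if $z\ge0$, and at most $z/2$ if $z<0$. This proves (10).

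By the definition of $\theta_*$, we have $2(d_*-y_*)=1$. So (9) and (10) imply
$$
2(y-y_*)\le z_i+z_v+\gamma(\omega_i+\omega_v)\le15(z_i+z_v)+168\gamma u .
$$
Since $z_i<0$, (10) forces $u>0$. The last display then gives $u\le15z_v$. Using (10) again,
$$
-z_i\le6\gamma u\le90\gamma z_v\le z_v/2 .
$$
Sum over the at most two nodes of $\mathcal L$, and use $d_0\le d_*$. This gives (8), contrary to our assumption.

**Step 5: summation.** Give each node $i$ the charge $d_i$. A large node $v$ sends $y_{iv}/(m-1)$ to every deficient node $i$ whose partner it is. It can afford this because $\sum_iy_{iv}=(m-1)d_v$. A small partner sends $d_0-d_i$ instead.

By (7) and (8), all charges remain nonnegative, and every regular node ends with at least $d_0$. There are at most $\sum_id_i/\Gamma$ large nodes. Hence
$$
(d_0-o(1))\,n\le\Big(1+\frac1\Gamma\Big)\sum_id_i\le\Big(1+\frac1\Gamma\Big)(1+\delta)\frac{2^{2-m}mB}\kappa\,n .
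$$
Let $n\to\infty$, then $\Gamma\to\infty$ and $\delta\to0$. We obtain $\kappa\le2^{2-m}mB/d_0=2^{2-m}M$. ∎

## References

[1] Abbe, E., Bandeira, A. S., Bracher, A. and Singer, A. (2014). Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. *IEEE Trans. Network Sci. Eng.* 1, 10–22.

[2] Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62, 471–487.

[3] Ahn, K., Lee, K. and Suh, C. (2018). Hypergraph spectral clustering in the weighted stochastic block model. *IEEE J. Sel. Topics Signal Process.* 12(5).

[4] Ahn, K., Lee, K. and Suh, C. (2019). Community recovery in hypergraphs. *IEEE Trans. Inform. Theory* 65(10).

[5] Basu, S., Mukherjee, M., Oettershagen, L. and Thejaswi, S. (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[6] Chernoff, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* 30, 755–770.

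[7] Dhara, S., Gaudio, J., Mossel, E. and Sandon, C. (2022). Spectral recovery of binary censored block models. *SODA*.

[8] Forney, G. D. (1968). Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Trans. Inform. Theory* 14, 206–220.

[9] Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29, 427–437.

[10] Gaudio, J. and Joshi, N. (2023). Community detection in the hypergraph SBM: exact recovery given the similarity matrix. *COLT*.

[11] Hajek, B., Wu, Y. and Xu, J. (2015). Exact recovery threshold in the binary censored block model. *IEEE Information Theory Workshop*.

[12] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

[13] Hintze, L., Krieg, L., Scheftelowitsch, O. and Zhu, H. (2025). Noisy group testing in the linear regime: exact thresholds and efficient algorithms. *COLT*.

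[14] Mazumdar, A. and Saha, B. (2017). Clustering with noisy queries. *NeurIPS*.

[15] Scarlett, J. (2019). Noisy adaptive group testing: bounds and algorithms. *IEEE Trans. Inform. Theory* 65(6).

[16] Shannon, C. E., Gallager, R. G. and Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control* 10, 65–103.

[17] Yuan, M., Zhao, B. and Zhao, X. (2021). Community detection in censored hypergraph. arXiv:2111.03179.

[18] Yun, S.-Y. and Proutiere, A. (2019). Optimal sampling and clustering in the stochastic block model. *NeurIPS*.

[19] Zhang, Q. and Tan, V. Y. F. (2023). Exact recovery in the general hypergraph stochastic block model. *IEEE Trans. Inform. Theory* 69(1).
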